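# Using Learners' Advice Without Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster repeatedly selects one of $N$ experts. Each expert is a no-regret learner that learns only in the rounds in which it is selected. Singla, Hassani and Krause showed that such a forecaster suffers linear regret unless it coordinates with the experts, for instance by blocking their feedback. We ask what fraction of the best expert's reward can be secured with no coordination at all. Selecting uniformly at random secures $1/N$. We prove that a constant fraction, independent of $N$, can be secured in expectation, against any oblivious adversary and with black-box experts. If the guarantee must hold with probability tending to one, the optimal fraction is $(1+o(1))/\ln\ln N$. It is attained by selecting experts in proportion to their hyperbolically discounted past rewards, and it cannot be improved even when every expert runs Hedge on two actions.

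## 1 Introduction

A system that acts on outside advice often has advisers who are still learning. By choosing whom to consult, it also chooses the data from which they learn. Singla, Hassani and Krause (2017) formalized this situation and proved that no forecaster has vanishing regret in it, even with two experts. Their remedy gives the forecaster some control over the experts, as do the other remedies we know of for adversarial rewards. In this paper we leave the experts untouched and ask:

> *How much of the best learner's reward can we obtain if all we can do is choose whom to ask?*

### 1.1 Motivating Applications

The running example of Singla et al. is a site that forwards each user to one of several coupon marketplaces. Each marketplace tunes its offers on the users it receives. If the marketplaces are independent firms, they will see the outcomes of their own offers, and they have little reason to discard or reweight this data on request. The site then controls only the routing. It would like to know how much revenue this costs, and whether the cost grows as more marketplaces join. The same question arises when routing jobs to contractors or queries to third-party models.

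### 1.2 Learners Without Coordination: Challenges and Our Results

**The objective.** We use the uncoordinated protocol of Singla et al., written with rewards in place of losses. We study the *competitive ratio* between the best expert's reward in hindsight and the forecaster's reward, up to an additive $o(T)$ over $T$ rounds. Ratio 1 means no regret, which their theorem rules out. Uniform selection gives ratio $N$. To our knowledge, nothing better was known.

**Challenges.** An expert that has delivered reward $x$ may be ahead of its eventual best action by $x$. It can spend this credit by delivering nothing while that action is doing well. If it is selected with probability $p$ in the meantime, a reward of $x/p$ passes unnoticed. The forecaster must therefore keep selecting experts that have gone silent, without knowing whether they are hiding anything.

**Guarantees with high probability.** The optimal ratio is $\ln\ln N\pm O(\ln\ln\ln N)$ (Theorems 2 and 3). The upper bound comes from a two-line algorithm.

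**Guarantees in expectation.** The optimal ratio is bounded by an absolute constant (Theorem 4). More generally, one forecaster achieves ratio $O(\eta^{-6})$ with probability $1-\eta$, for all $\eta$ and $N$. Neither of our algorithms needs the horizon or the experts' regret rates.

**Connections to the existing results.** The closest results are those of Singla et al. and of Agarwal et al. (2017). Both prove linear regret lower bounds with two experts, and then obtain sublinear regret by blocking or reweighting feedback. Neither gives a guarantee for the unmodified protocol. Our lower bound builds on the "blind spots" that Singla et al. create in the history of Hedge. We chain many of them together across different time scales.

## 2 The Model

### 2.1 Specification of the Interaction

There are $N\ge2$ experts with disjoint action sets. An oblivious adversary fixes contexts $x^t$, rewards $g^t(a)\in[0,1]$ and feedback $f^t(a)$ for all rounds $t\le T$ and all actions $a$. In round $t$:

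1. The forecaster draws an expert $i^t$ from a distribution $p^t$ of its choice.
2. That expert recommends an action $a^t$, based on $x^t$, its own history and its own randomness.
3. The forecaster earns and observes $g^t(a^t)$.
4. Expert $i^t$ observes $f^t(a^t)$. The other experts observe nothing.

Let $G_j^t$ be the reward earned through expert $j$ in rounds $1,\dots,t$, and let $G^t=\sum_jG_j^t$.

### 2.2 Specification of the Experts

Expert $j$ competes with a class $\Pi_j$ of maps from contexts to actions. We assume that it has no regret on the rounds it sees: for some $R(T)=o(T)$, every forecaster and every $\pi\in\Pi_j$,

$$\mathbb E\Big[\max_{0\le t\le T}\sum_{s\le t:\ i^s=j}\big(g^s(\pi(x^s))-g^s(a^s)\big)\Big]\le R(T).\tag{1}$$

Hedge satisfies (1). So does any algorithm with a high-probability regret bound against adaptive adversaries, such as EXP3.P (Auer et al., 2002). Such a bound holds uniformly in $t$, because an adversary may set all rewards to zero once the regret crosses a threshold.

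Singla et al. instead compare an expert with its own final policy and add a smoothness condition. We use ordinary external regret and no further condition. Our upper bounds need (1) only for the best expert.

### 2.3 Our Objective: Competitive Guarantees

Let

$$\mathrm{OPT}=\max_j\max_{\pi\in\Pi_j}\sum_{t=1}^T g^t(\pi(x^t)),$$

which we assume is attained, say by $(j^*,\pi^*)$. This is at least the benchmark of Singla et al. whenever each expert's final policy is a mixture over its class.

A forecaster is *$\rho$-competitive in expectation* if $\mathrm{OPT}\le\rho\,\mathbb E[G^T]+o(T)$. It is *$\rho$-competitive with high probability* if $\Pr(\mathrm{OPT}>\rho G^T+\gamma T)\to0$ for every $\gamma>0$. In both definitions $T\to\infty$, uniformly over instances with given $N$ and $R$.

Write $c^t=g^t(\pi^*(x^t))$. Our algorithms use (1) only through the following lemma.

**Lemma 1.** *For every forecaster there is a random variable $D\ge0$ with $\mathbb E[D]\le R(T)+\sqrt T$ such that*

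$$\sum_{s\le t}p^s_{j^*}c^s\le G^t_{j^*}+D\qquad\text{for all }t\le T.\tag{2}$$

*Proof.* Let $D$ be the maximum in (1) for $(j^*,\pi^*)$, plus the maximum over $0\le t\le T$ of the martingale $\sum_{s\le t}(p^s_{j^*}-\mathbf 1\{i^s=j^*\})c^s$. The increments of this martingale have variance at most $1/4$. By Doob's $L^2$ inequality, its expected maximum is at most $\sqrt T$. ∎

## 3 Hardness Result

**Theorem 2.** *There is an absolute constant $C$ such that every sufficiently large $N$ has a $\gamma>0$ with the following property. For every forecaster and every sufficiently large $T$, there is an oblivious instance in which each expert runs Hedge on two actions and*

$$\Pr\Big(\mathrm{OPT}\ge(\ln\ln N-\ln\ln\ln\ln N-C)\,G^T+\gamma T\Big)\ge\gamma .$$

The proof is in Appendix A. The adversary works in $M$ stages, with $M$ slightly below $\ln N$. In each stage it lets the forecaster earn one unit from a group of experts, and then pauses. The groups shrink geometrically.

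During pause $m$ the forecaster must divide its attention among all earlier groups. Let $H_m=1+\frac12+\dots+\frac1m$. For some $d$, the group formed $d$ stages ago receives a share of at most $1/(dH_m)$. Its members can then hide a reward of about $dH_m$, and the next group is taken from among them. The last survivor has hidden about $M\ln M$ units, while the forecaster has earned about $M$.

## 4 Our Algorithms

### 4.1 Algorithm HyperMatch

The lower bound suggests giving a reward attention inversely proportional to its age. We measure age by the amount of reward collected since.

> **Algorithm 1: HyperMatch.** Given $\epsilon\in(0,1)$, set $K=\lfloor\log_{1+\epsilon}(N/\epsilon)\rfloor+1$, $\delta=\epsilon/K$ and $Z=\ln(1+1/\delta)$. In round $t$, with $G=G^{t-1}$:
>
> 1. With probability $\epsilon$, or if $G=0$, select a uniformly random expert.
> 2. Otherwise draw $y\in[0,G)$ with density $\dfrac1{Z\,((1+\delta)G-y)}$, find the round $s$ with $G^{s-1}\le y<G^s$, and select $i^s$.

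### 4.2 Algorithm Deadlines

To do better in expectation, we test each expert at times that the adversary cannot predict. Whenever an expert's delivered reward grows by a constant factor, it earns a proportional budget of attention. The forecaster spreads this budget over the time remaining until several random deadlines. Time is kept by a virtual clock, which advances only when the demand for attention is too large.

The clock must be nearly independent of the best expert's deadlines. Otherwise the other experts could infer those deadlines from their own selection rates and disrupt them. We therefore drive the clock with a small random sample of the demand. All of this is the forecaster's internal bookkeeping, and nothing is sent to the experts.

**Deadline trees.** Let $b=512$. A *dyadic interval* has the form $[l,l+h)$, where $h$ is an integer power of two and $l\ge0$ is a multiple of $h$. A deadline tree is a random forest whose nodes are dyadic intervals, built as follows.

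- For each $d\ge1$ there is a root $[0,2^d)$ of generation $d$.
- A node $u$ of generation $d$ is cut into $b$ equal *pieces*. Each piece $v=[l,l+h)$ receives an independent uniform point $z_v\in[l,l+2h)$.
- The *deadlines* of $u$ are its right endpoint and the $b$ points $z_v$. Each has weight $\beta_d=4^{-d}/(3b)$.
- The children of $u$ are its pieces $v$, together with every dyadic $J\subsetneq v$ whose translate $J+2|J|$ contains $z_v$. They have generation $d+1$ and use fresh randomness.

A deadline $z$ of $u$ is *active at $\theta$* if $\theta\in u$ and $z\ge\theta$.

If $\theta$ lies in a child $J\subsetneq v$, then $|J|<z_v-\theta<3|J|$, which allows at most two lengths $|J|$. So at most three children of any node contain $\theta$. The total weight active at $\theta$ is therefore at most

$$\frac{b+1}{3b}\sum_{d\ge1}\sum_{e\ge0}3^e4^{-d-e}<\frac12.$$

**Requests.** A *request* of level $k\ge1$, filed at clock value $\theta$, is the function

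$$q=16^{-k}w,\qquad w=\sum_{(z,\beta)}\beta\,\frac{\mathbf 1_{I(z)}}{|I(z)|}.$$

The sum runs over the deadlines $z$ active at $\theta$, with their weights $\beta$, and over one *extra deadline* $\theta+2\cdot2^{-k}$ of weight $1/2$. The set $I(z)$ is the union of the dyadic intervals of length $2^{-k}$ that meet $[\theta,z]$. Thus

$$2^{-k}\le|I(z)|\le z-\theta+2\cdot2^{-k},\qquad \int q\le16^{-k},\qquad q\le8^{-k}.\tag{3}$$

> **Algorithm 2: Deadlines.** In round $t$:
>
> 1. Let $U$ be the least element of $\{1,2,4,\dots\}$ exceeding $\sum_{j\ge2}G_j^{t-1}$. If this value is new, start *phase $U$*: discard all requests, set $\theta=0$, and draw an independent deadline tree for each $j\ge2$.
> 2. For $j\ge2$ let $y_j=\frac12\big(G_j^{t-1}/U+1/N\big)$. The *level* of $j$ is the $k\ge1$ with $16^{-k}\le y_j<16^{1-k}$.
> 3. For each $j\ge2$ whose level $k$ is new in this phase, file a level-$k$ request at $\theta$, using the tree of $j$. *Mark* it independently with probability $2^{-k}$.
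> 4. Let $Q_k$ be the sum of the level-$k$ requests, and let $\hat Q_k$ be $2^k$ times the sum of the marked ones. Advance $\theta$ to the least $\theta'\ge\theta$ with $\sum_k\hat Q_k(\theta')\le1$.
> 5. Call level $k$ *served* if $Q_k(\theta)\le2\hat Q_k(\theta)+2^{-k}$.
> 6. For $j\ge2$ set $p_j^t=\frac18\big(y_j+\sum q(\theta)\big)$, summing over the requests of $j$ at served levels. Give the remaining probability to expert 1.

We have $\sum_{j\ge2}y_j<1$, and the served requests sum to at most $2+\sum_k2^{-k}\le3$. So $p^t$ is a distribution, and $p_1^t\ge1/2$.

### 4.3 Theoretical Guarantees

In both theorems, $D$ is the variable of Lemma 1.

**Theorem 3.** *On every run, HyperMatch satisfies*

$$\mathrm{OPT}\le\frac{(1+\epsilon)^2}{1-\epsilon}\,Z\,G^T+\frac N\epsilon(D+K).$$

*For large $N$ and $\epsilon=1/\ln\ln N$, it is $(\ln\ln N+2\ln\ln\ln N+O(1))$-competitive, both with high probability and in expectation.*

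This matches Theorem 2, including the leading constant.

**Theorem 4.** *There is an absolute constant $C$ such that, for every instance and every $\eta\in(0,1)$, Deadlines satisfies*

$$\mathrm{OPT}\le C\eta^{-6}(G^T+1)+64N^2(D+1)$$

*with probability at least $1-\eta$. Consequently, for an absolute constant $C'$,*

$$\mathrm{OPT}\le C'\,\mathbb E[G^T]+O\big(N^2(R(T)+\sqrt T)\big).$$

The proofs are in Appendices B and C. Our constant $C'$ is very large, so HyperMatch has the better guarantee for any realistic $N$. The point of Theorem 4 is that the optimal ratio in expectation does not grow with $N$.

## 5 Background and Related Work

### 5.1 Background

**Expert advice.** Hedge is due to Freund and Schapire (1997), and its bandit counterparts to Auer et al. (2002). Braverman et al. (2018) exploit the slowness of such learners to abandon a leading action, as our lower bound does.

**Ideas that we borrow.** Choosing in proportion to collected reward is Herrnstein's (1961) matching law and the reinforcement rule of Erev and Roth (1998). Lykouris et al. (2020) use collected reward in place of elapsed time. Virtual clocks are standard in fair queueing (Demers et al., 1989). Our use of sampling to hide randomness is in the spirit of Hassidim et al. (2020). Appendix C adapts the rising sun argument of Riesz (1932) and the stopping intervals of Calderón and Zygmund (1952).

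### 5.2 Related Work

**Combining learners with coordination.** Maillard and Munos (2011), Agarwal et al. (2017) and Hou (2024) obtain sublinear regret by giving the learners importance-weighted feedback or selection probabilities. Feige et al. (2014) compete with finite-state policies whose state the player can set.

**Stochastic environments.** Pacchiano et al. (2020) and Latypov et al. (2025) obtain sublinear regret with i.i.d. data. There the best policy earns at a constant rate. In our setting the timing of its rewards is unknown, and this is the main difficulty.

**Improving bandits.** When rewards are concave increasing functions of the number of pulls, the optimal deterministic ratio is $\Theta(N)$ (Patil et al., 2023). The optimal randomized ratio is $\sqrt N$ up to a logarithmic factor (Blum and Ravichandran, 2024). That model of learning is incomparable with ours, in which the dependence on $N$ is far milder.

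## 6 Conclusions

Without coordination, a forecaster can secure a constant fraction of the best learner's reward in expectation. With high probability, the optimal fraction is $(1+o(1))/\ln\ln N$. We have not determined the best constant in expectation, the best dependence on $\eta$ in Theorem 4, or the best additive terms.

## Appendix A. Proof of Theorem 2

**The setting.** Let $B=\lceil\ln\ln N\rceil$, $M=\lfloor\ln N/\ln B\rfloor$ and $\epsilon=1/(B-1)$, so that $B^M\le N$. Put

$$L=(2B^M+M)M^2B^{M+1},\qquad\sigma=\lfloor T/L\rfloor,\qquad U=B^{M+1}\sigma .$$

Divide time into *slots* of $\sigma$ rounds.

Expert $j$ has actions $a_j,a_j'$ and sees both rewards when selected. Its *lead* is the sum of $g^s(a_j)-g^s(a_j')$ over the past rounds in which it was selected. It runs Hedge with rate $1/\sqrt T$, so with lead $x$ it plays $a_j'$ with probability at most $e^{-x/\sqrt T}$.

**An auxiliary adaptive adversary.** This adversary gives every $a_j'$ reward zero. To *feed* expert $j$ an amount $x$, it sets $g(a_j)=1$ and all other rewards to zero. It does so slot after slot, until $j$ has been selected at least $x$ times during the feed. If a feed is unfinished after $M^2U$ rounds, the adversary *times out* and all later rewards are zero.

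Let $S_0=\{1,\dots,B^M\}$. In stage $m=1,\dots,M$, the adversary does the following.

1. It feeds each member of $S_{m-1}$, in turn, the amount $U/|S_{m-1}|$.
2. It *pauses* for $M^2U$ rounds, with all rewards zero.
3. It chooses a set $S_m$ of size $B^{M-m}$, as described next.

The sets $S_i'=S_i\setminus\bigcup_{i<l<m}S_l$, for $0\le i<m$, are disjoint. Also $\sum_{d=1}^m1/(dH_m)=1$. So for some $i=m-d$, the members of $S_i'$ were selected at most $M^2U/(dH_m)$ times in total during the pause. Call the least such $i$ the *parent* of $m$.

Let $S_m$ consist of the $B^{M-m}$ members of $S_i'$ selected least often in the pause. Since $\sum_{l>i}B^{M-l}\le\epsilon|S_i|$, we have $|S_i'\setminus S_m|\ge(1-\epsilon)|S_i|$. Hence each member of $S_m$ was selected at most

$$\frac{M^2U}{dH_m(1-\epsilon)|S_i|}\tag{4}$$

times in pause $m$.

After stage $M$ all rewards are zero. There are at most $2B^M$ feeds, so the stages fit in $L\sigma\le T$ rounds. A feed of a member of $S_i$ overshoots by at most $\sigma\le\epsilon U/|S_i|$. Therefore

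$$G^T\le(1+\epsilon)MU.\tag{5}$$

**Adding hidden rewards.** To each transcript $\omega=(i^t,a^t)_{t\le T}$ of this interaction we associate a reward sequence $g_\omega$. If the adversary timed out, $g_\omega$ is the sequence it used, and $\mathrm{OPT}\ge M^2U$.

Otherwise let $j$ be the only member of $S_M$. Following parents gives a chain from $M$ down to $0$, and $j\in S_m$ for every $m$ on the chain. For each $m>0$ on the chain, with parent $i=m-d$, change the reward of $a_j'$ throughout pause $m$ to $(1-2\epsilon)dH_m/M^2\le1$.

Since $dH_m\ge H_{i+1}+\dots+H_m$, the sequence $g_\omega$ satisfies

$$\mathrm{OPT}\ge(1-2\epsilon)U\sum_{m=1}^MH_m\ge(1-2\epsilon)MU(H_M-1).\tag{6}$$

This bound also holds after a time-out.

By (4), the change in pause $m$ lowers the lead of $j$ by at most

$$\frac{1-2\epsilon}{1-\epsilon}\cdot\frac U{|S_i|}\le(1-\epsilon)\frac U{|S_i|}.$$

Before that pause, $j$ was fed $U/|S_i|$ as a member of $S_i$, and different pauses on the chain have different parents. So along $\omega$, under $g_\omega$, the lead of $j$ is at least $\epsilon U/|S_0|\ge\sigma$ at all times after its first feed.

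**Making the adversary oblivious.** Call $\omega$ *regular* if no expert plays its second action after completing its first feed. In the auxiliary interaction this has probability at least $1-Te^{-\sigma/\sqrt T}\ge1/2$, for large $T$.

Each $g_\omega$ is constant on each of the first $L$ slots and zero afterwards. Its values come from a finite set that depends only on $N$. So there are at most $W=W(N)$ such sequences. One of them, $g$, is associated with a set $\Omega$ of regular transcripts of probability at least $1/(2W)$.

Run the forecaster against the fixed sequence $g$, and consider $\omega\in\Omega$. Along $\omega$, the forecaster observes the same rewards as in the auxiliary interaction. The only conditional probabilities that can differ are those of the one modified expert, after its first feed. There $\omega$ prescribes its first action, which it plays with probability at least $1-e^{-\sigma/\sqrt T}$. So $\Omega$ has probability at least $(1-Te^{-\sigma/\sqrt T})/(2W)\ge1/(4W)$ under $g$.

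On $\Omega$, inequalities (5) and (6) give $\mathrm{OPT}\ge\rho G^T+MU$, where

$$\rho=\frac{1-2\epsilon}{1+\epsilon}(H_M-1)-1=\ln\ln N-\ln\ln\ln\ln N-O(1).$$

Since $MU\ge T/L$ for large $T$, we may take $\gamma=\min\{1/L,\,1/(4W)\}$. ∎

## Appendix B. Proof of Theorem 3

**Step 1. Splitting the rounds.** Write $p^t=p^t_{j^*}$. For $0\le k\le K$, let $\lambda_k=(\epsilon/N)(1+\epsilon)^k$. Let $t_k$ be the last round with $p^t<\lambda_k$, or $0$ if there is none.

Since $\lambda_0\le p^t<\lambda_K$, we have $0=t_0\le t_1\le\dots\le t_K=T$. Moreover $p^t\ge\lambda_{k-1}$ for all $t>t_{k-1}$.

Put $P_k=\sum_{s\le t_k}p^sc^s$ and $\Gamma_k=G_{j^*}^{t_k}$. By (2), $P_k\le\Gamma_k+D$. The weights $1/\lambda_{k-1}$ decrease, so summation by parts gives

$$\mathrm{OPT}\le\sum_{k=1}^K\frac{P_k-P_{k-1}}{\lambda_{k-1}}\le\sum_{k=1}^K\frac{\Gamma_k-\Gamma_{k-1}}{\lambda_{k-1}}+\frac D{\lambda_0}.\tag{7}$$

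**Step 2. Bounding one block.** Suppose $t_{k-1}<t_k$. The reward earned through $j^*$ strictly between these two rounds occupies a subset of $[G^{t_{k-1}},G^{t_k-1})$. On this subset, the density used in round $t_k$ is at least $1/\big(Z(G^{t_k}-G^{t_{k-1}}+\delta G^T)\big)$.

We have $p^{t_k}<\lambda_k$, and round $t_k$ itself contributes at most 1. Therefore

$$\Gamma_k-\Gamma_{k-1}\le1+\frac{Z\lambda_k}{1-\epsilon}\big(G^{t_k}-G^{t_{k-1}}+\delta G^T\big).$$

This also holds trivially if $t_{k-1}=t_k$ or $G^{t_k-1}=0$.

**Step 3. Putting it together.** Substituting in (7), and using $\lambda_k/\lambda_{k-1}=1+\epsilon$ and $K\delta=\epsilon$, gives the stated inequality.

For $\epsilon=1/\ln\ln N$ we have $K=\Theta(\ln N\ln\ln N)$, so $Z=\ln\ln N+2\ln\ln\ln N+O(1)$. The factor $(1+\epsilon)^2/(1-\epsilon)$ adds $O(1)$ to this. Finally $\mathbb E[D]=o(T)$, so $D/T\to0$ in probability by Markov's inequality. ∎

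## Appendix C. Proof of Theorem 4

We first prove a property of deadline trees. We then bound the reward that $\pi^*$ can earn in one phase, and finally sum over phases.

### C.1 Deadline trees contain traps

Fix clock values $0\le\theta_0\le\dots\le\theta_n$ and a finite atomless measure $\mu$ on the time interval $(0,n]$. Write $\theta(\tau)=\theta_{\lceil\tau\rceil}$ and $\langle X\rangle=\{\tau\in(0,n]:\theta(\tau)\in X\}$.

A time $\tau^*\in(0,n]$ *catches* an integer $0\le t<\tau^*$ if some deadline $z$ active at $\theta_t$, of weight $\beta$, satisfies

$$\beta\cdot\mu\{\tau\in(t,\tau^*]:\theta(\tau)\le z\}>3(z-\theta_t).\tag{8}$$

It is a *trap* if it catches every such $t$. In Section C.2, condition (8) will force the best expert to change level again before $\tau^*$. Let $A=5b^2$.

**Lemma 5.** *Let $r\ge1$ be an integer. If $\theta_n<2^r$ and $\mu(0,n]\ge A\,64^r$, then a random deadline tree has a trap with probability at least $1-2^{-r}$.*

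*Proof.* Let $u$ be a node of generation $d$, and write $\Lambda=A4^d$. Say that $u$ *succeeds* for $\mu$ if there is $\tau^*\in\langle u\rangle$ such that

- (a) $\mu(\langle u\rangle\cap(0,\tau^*])\ge\Lambda|u|/2$, and
- (b) $\tau^*$ catches every $t<\tau^*$ with $\theta_t\in u$, using deadlines from the subtree of $u$.

We claim that, for every $\mu$ with $\mu\langle u\rangle\ge\Lambda|u|$, the node $u$ succeeds with probability at least $1/2$.

The claim implies the lemma. Each root of generation $r,\dots,2r-1$ contains all clock values and satisfies the hypothesis. These $r$ roots are independent, and the success of any one gives a trap.

We prove the claim by induction on the dyadic length $|u|$. Every sufficiently short interval falls under the base case.

**Base case: $u$ contains only one distinct clock value.** Let $\tau^*$ be the first time at which (a) holds. If $t<\tau^*$ and $\theta_t\in u$, then $\mu(t,\tau^*]>0$, and the clock equals $\theta_t$ on $(t,\tau^*]$.

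For each $e\ge0$, the $e$-th nested piece containing $\theta_t$ has a right endpoint $z$ with $z-\theta_t\le b^{-e}|u|$ and weight $4^{-e}\beta_d$. Since $b>4$, condition (8) holds for large $e$.

**Inductive step.** Obtain $\mu'$ by restricting $\mu$ to $\langle u\rangle$ and deleting the earliest $\Lambda|u|/2$ of its mass. At least $\Lambda|u|/2$ remains. Call a dyadic interval $J$ *heavy* if $\mu'\langle J\rangle\ge4\Lambda|J|$. By induction, a heavy child succeeds for $\mu'$ with probability at least $1/2$.

Suppose that a heavy child $J=[l,l+h)$ succeeds for $\mu'$ with time $\tau^*$. Then $\tau^*$ comes after the deleted mass, so (a) holds for $u$. Since $\mu\ge\mu'$, the time $\tau^*$ catches every $t<\tau^*$ with $\theta_t\in J$. It remains to catch those $t$ with $\theta_t\in u$ and $\theta_t<l$. For these, the clock is below $l+h$ on $(t,\tau^*]$, and (a) for $J$ gives

$$\mu(t,\tau^*]\ge\mu'\langle(\theta_t,l)\rangle+2\Lambda h.\tag{9}$$

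*Case 1: some piece is heavy.* Take it as $J$, and let $z$ be the right endpoint of $u$. If $J$ succeeds, then (9) gives

$$\beta_d\,\mu(t,\tau^*]\ge\frac{2\beta_d\Lambda|u|}{b}=\frac{10}3|u|>3(z-\theta_t).$$

So $u$ succeeds.

*Case 2: no piece is heavy.* Consider the maximal heavy dyadic subintervals of the pieces. They are disjoint. Because there are finitely many clock values, they are finite in number and carry all of $\mu'$. Each satisfies $\mu'\langle J\rangle<8\Lambda|J|$, since the dyadic interval of twice its length containing it is not heavy.

Call such an interval $J=[l,l+h)$ *exposed* if

$$\mu'\langle(\theta,l+h)\rangle\ge\frac\Lambda8(l+h-\theta)\qquad\text{for all }\theta\in u\text{ with }\theta<l.$$

Each unexposed $J$ lies in an interval $(\theta,l+h)\subseteq u$ that violates this inequality. Among these intervals, a minimal subfamily with the same union covers each point at most twice. So the unexposed intervals carry mass at most $\Lambda|u|/4$. The exposed intervals therefore carry mass at least $\Lambda|u|/4$, and have total length at least $|u|/32$.

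For a piece $v$, let $E_v$ be the union of the translates $J+2|J|$ of the exposed $J\subset v$. These translates are dyadic and lie in the range of $z_v$. If $J+2|J|$ lies in a maximal translate $[l',l'+h')$, then $J\subseteq[l'-2h',l'+h')$. So $|E_v|$ is at least one third of the exposed length in $v$. Hence

$$\sum_v\Pr(z_v\in E_v)\ge\frac{|u|/96}{2|u|/b}=\frac b{192}.$$

If $z_v\in E_v$, then some exposed $J\subset v$ is a child of $u$. Given $z_v$, this child succeeds with probability at least $1/2$. Different pieces are independent, so some exposed child succeeds with probability at least $1-e^{-b/384}>1/2$.

For that child take $z=z_v\in[l+2h,l+3h)$. Then $z-\theta_t\le3(l+h-\theta_t)$. Using (9), the bound $2\Lambda h\ge\frac14\mu'\langle J\rangle$, and exposure, we get

$$\mu(t,\tau^*]\ge\frac14\mu'\langle(\theta_t,l+h)\rangle\ge\frac\Lambda{96}(z-\theta_t).$$

Since $\beta_d\Lambda/96=5b/288>3$, condition (8) holds and $u$ succeeds. ∎

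### C.2 A single phase

**Lemma 6.** *Let $j^*\ne1$. There is an absolute constant $C_1\ge1$ such that, for every $U$ and every integer $r\ge1$, the following event has probability at most $C_12^{-r}$:*

$$N(D+1)\le U\quad\text{and}\quad\sum_{t\text{ in phase }U}c^t>C_164^rU.$$

*Proof.* Condition on the history before the phase starts, and renumber the rounds so that it starts with round 1. Let $\theta_0=0$, and let $\theta_s$ be the clock value used for selection in round $s$.

Give round $s$ the *mass* $\nu_s=c^s/(256U)$. Let

$$m=A\,64^r+16(2^r+1),$$

and let $n$ be the first round with $\nu_1+\dots+\nu_n\ge m$. The adversary is oblivious, so $n$ is determined by the conditioning.

Let $E$ be the event that $N(D+1)\le U$ and the phase has mass greater than $m+r+1$. It suffices to show that $\Pr(E)=O(2^{-r})$. If $n$ does not exist, $E$ is empty.

**Step 1. The best expert cannot stay long at one level.** A *stay* is a maximal run of rounds $t+1,\dots,t'$ of the phase in which $j^*$ has a fixed level $k$. Its request $16^{-k}w$ is filed at $\theta_t$. On $E$, inequality (2) gives

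$$\sum_{s=t+1}^{t'}p^s_{j^*}c^s\le G_{j^*}^{t'-1}+1+D\le2Uy_{j^*}<32\cdot16^{-k}U.$$

Here $y_{j^*}$ is evaluated in round $t'$, and $G_{j^*}$ includes the earlier phases.

During the stay we always have $p^s_{j^*}\ge16^{-k}/8$. When level $k$ is served, we also have $p^s_{j^*}\ge16^{-k}w(\theta_s)/8$. Hence

$$\sum_{s\text{ in the stay}}\nu_s<1,\qquad\sum_{\substack{s\text{ in the stay}\\ \text{level }k\text{ served in }s}}w(\theta_s)\nu_s<1.\tag{10}$$

Levels never increase within a phase. So the rounds in which $j^*$ has level below $r$ form a final segment of mass less than $r$. On $E$, therefore, rounds $1,\dots,n$ all belong to the phase, and $j^*$ has level at least $r$ in each of them.

**Step 2. Decoupling the clock from the best expert.** Define a *ghost run* of the phase in which $j^*$ files no requests and has selection probability zero. Let $\tilde\theta_s$ be its clock, frozen once its phase ends.

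Couple the two runs as follows. For the experts outside $\{1,j^*\}$, use the same trees, marks and internal randomness. Make each selection with a common uniform variable, placing the subintervals of these experts first in $[0,1]$. The sequence $\tilde\theta$ is independent of the tree of $j^*$.

Each of the following three events fails with probability $O(2^{-r})$.

*$E_1$: $\tilde\theta_n<2^r$.* The clock passes only over points where $\sum_k\hat Q_k>1$, and this function never decreases as requests are filed. So $\tilde\theta_n$ is at most its final integral. Marks are drawn afresh, so this integral has the same expectation as $\int\sum_kQ_k$. By (3), the latter is at most $\frac{16}{15}\sum_{j\ge2}y_j<2$, with $y_j$ taken in the last round of the phase. Now apply Markov's inequality.

*$E_2$: no request of $j^*$ of level at least $r$ is marked.* This fails with probability at most $\sum_{k\ge r}2^{-k}$.

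*$E_3$: throughout the real phase, $Q_k\le2\hat Q_k+2^{-k}$ on $[0,2^r)$ for all $k\ge r$.* Fix $k$ and a dyadic interval of length $2^{-k}$. Let $X$ be the value of $Q_k-2\hat Q_k$ on it. A request with value $q\le8^{-k}$ there and mark $\xi\in\{0,1\}$ multiplies $e^{4^kX/2}$ by $e^{4^kq/2}e^{-8^kq\xi}$. Since $1-e^{-a}\ge a/2$ on $[0,1]$,

$$\mathbb E\big[e^{-8^kq\xi}\big]\le\exp\big(-2^{-k}(1-e^{-8^kq})\big)\le e^{-4^kq/2}.$$

So $e^{4^kX/2}$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, $X$ ever exceeds $2^{-k}$ with probability at most $e^{-2^{k-1}}$. A union bound gives failure probability at most $\sum_{k\ge r}2^{k+r}e^{-2^{k-1}}=O(2^{-r})$.

On $E\cap E_1\cap E_2\cap E_3$, the two runs have the same clock in rounds $1,\dots,n$, and the experts outside $\{1,j^*\}$ have the same histories. We check this by induction on the round.

- The ghost phase has not ended, since the ghost has collected no more through experts $j\ge2$ than the real run has.
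- The experts outside $\{1,j^*\}$ file the same requests. By $E_2$ and Step 1, the functions $\hat Q_k$ agree, and so do the clocks.
- Levels below $r$ contain no request of $j^*$, so they are served in one run exactly when they are served in the other.
- Levels at least $r$ are served in the real run, by $E_1$ and $E_3$. They are also served in the ghost run, where $Q_k$ is no larger.

The experts outside $\{1,j^*\}$ thus have the same selection probabilities in both runs, which completes the induction.

**Step 3. Good rounds.** Assume $E_1$, and redefine $\tilde\theta_{n+1}=2^r+1$. Call a round $s\le n$ *good* if

$$\nu_s+\dots+\nu_{s'-1}\ge16(\tilde\theta_{s'}-\tilde\theta_s)\qquad\text{for all }s<s'\le n+1.$$

Take the first round $s$ that is not good, and an $s'$ that violates the inequality. Delete rounds $s,\dots,s'-1$, and repeat from $s'$. This deletes every round that is not good, and removes mass at most $16(2^r+1)$. So the good rounds have mass at least $A\,64^r$.

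Let $\mu$ spread the mass of each good round $s$ uniformly over $(s-1,s]$. Both $\mu$ and $\tilde\theta$ are determined by the ghost run. By Lemma 5, given any ghost run satisfying $E_1$, the tree of $j^*$ has a trap $\tau^*$ with probability at least $1-2^{-r}$. Call this event $E_4$.

It remains to show that $E,E_1,\dots,E_4$ cannot all hold. Suppose they do. By Step 2 we may write $\theta$ for $\tilde\theta$, and the level of $j^*$ is served in every round up to $n$.

**Step 4. No stay begins just before a good round.** We claim that if a stay at level $k$ begins in round $t+1$, then every good round $s>t$ has $\theta_s>\theta_t+2^{-k}$.

Suppose that a good round $s>t$ has $\theta_s\le\theta_t+2^{-k}$. Let $k(e)\le k$ be the level of $j^*$ in round $e\in(t,n]$, and put $k(n+1)=0$. Let $s'>t$ be the first round with

$$\theta_{s'}>\theta_s+2^{-k(s')}.$$

Such a round exists because $n+1$ qualifies. Also $s'>s$, because the clock is monotone.

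For $t<e<s'$, the request of the stay containing $e$ was filed at a clock value in $[\theta_t,\theta_e]$. Its extra deadline is therefore at least

$$\theta_t+2\cdot2^{-k(e)}\ge\theta_s+2^{-k(e)}\ge\theta_e.$$

By (3), this request has $w(\theta_e)\ge2^{k(e)}/8$. By (10), the rounds in $(t,s')$ at any one level $k'$ have mass less than $8\cdot2^{-k'}$. All these levels are at least $k(s')$, so

$$\nu_s+\dots+\nu_{s'-1}<16\cdot2^{-k(s')}<16(\theta_{s'}-\theta_s).$$

This contradicts the goodness of $s$.

**Step 5. The trap.** Consider a stay at level $k$ that begins in round $t+1$, where $t<\tau^*$. Take $z$ and $\beta$ as in (8).

The set in (8) has positive measure, so some good round $s>t$ has $\theta_s\le z$. Step 4 gives $z-\theta_t>2^{-k}$, and then (3) gives $|I(z)|\le3(z-\theta_t)$. By (8),

$$\sum_{t<s\le\lceil\tau^*\rceil}w(\theta_s)\nu_s>1.$$

By (10), the stay ends in a round $t'<\tau^*$. Another stay then begins in round $t'+1\le n$.

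Starting from $t=0$, we obtain infinitely many stays within $n$ rounds, which is impossible. Hence $\Pr(E)=O(2^{-r})$. ∎

### C.3 Putting things together

If $j^*=1$, then $p_1^t\ge1/2$ and (2) give $\mathrm{OPT}\le2(G^T+D)$. Assume now that $j^*\ne1$.

The phases with $U<N(D+1)$ form an initial segment of the rounds. At its end, $G_{j^*}\le N(D+1)+1$. Since $p^t_{j^*}\ge1/(16N)$ in every round, (2) shows that these phases contribute at most $32N^2(D+1)$ to OPT.

Let $r\ge1$ be the least integer with $14C_12^{-r}\le\eta$. Put

$$F=C_164^r\sum_{i\ge0}2^{-i/7}=O(\eta^{-6}).$$

If $\mathrm{OPT}<2F$, the first claim holds trivially. Otherwise let $U^*\ge1$ be the largest power of two with $FU^*\le\mathrm{OPT}/2$.

For each $i\ge0$ with $2^{-i}U^*\ge1$, apply Lemma 6 to the phase $U=2^{-i}U^*$, with $r+\lfloor i/7\rfloor$ in place of $r$. The failure probabilities sum to at most $14C_12^{-r}\le\eta$. Outside these failures, the phases with $N(D+1)\le U\le U^*$ contribute at most $FU^*\le\mathrm{OPT}/2$ to OPT. There are two cases.

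- If $G^T\ge U^*$, then $\mathrm{OPT}\le4FU^*\le4FG^T$.
- If $G^T<U^*$, then every round lies in a phase with $U\le U^*$. So $\mathrm{OPT}\le\mathrm{OPT}/2+32N^2(D+1)$.

This proves the first claim of Theorem 4.

For the second, take $\eta=1/2$. The right-hand side of the first claim is nonnegative, and it is at least OPT with probability at least $1/2$. So its expectation is at least $\mathrm{OPT}/2$. Bounding $\mathbb E[D]$ by Lemma 1 completes the proof. ∎
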